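# Sharp Mixing Times for Inference of Plackett–Luce Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Maystre and Grossglauser showed that the maximum-likelihood (ML) estimate in Luce's choice model is the limit of a Markov chain whose rates depend on its own current distribution. We determine how long this convergence takes. On every strongly connected dataset, the mixing time lies between $1/(12b)$ and $102/b$, where $b$ is the number of wins that must be reassigned to move the ML estimate by $1/3$ in total variation. The error then decays exponentially, uniformly over initial distributions. The constants do not depend on the number of items, the comparison graph, the sizes of the choice sets or the range of the strengths. The proof starts from an identity: at time $t$, the chain is exactly the ML estimate for the data plus a fraction $1/t$ of one extra observation. We also obtain entrywise bounds with the optimal exponent, and extend the convergence theorem to log-concave random utility models, including Thurstone's.

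## 1 Introduction

Rankings of players, products and language models are often fitted to records of which alternative was preferred to which. The standard model is that of Luce [1], in which an item is chosen with probability proportional to its strength. It covers pairwise comparisons (Bradley–Terry) and rankings, viewed as sequences of choices (Plackett–Luce). Maystre and Grossglauser [2] associate with such data a Markov chain on the items. If the current distribution is $\pi$, each observed choice of $i$ from a set $A$ makes the other members of $A$ jump to $i$ at rate

$$\frac{1}{\sum_{j\in A}\pi_j}. \tag{1}$$

Their main result [2, Theorem 1] is that, on strongly connected data, this chain converges to the ML estimate from every positive initial distribution. It gives no explicit rate. The rates (1) are in general unbounded, and the theorem does not say whether one time horizon suffices for all starting points.

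In this paper, we find the mixing time of the chain on every such dataset, up to universal constants. It is the reciprocal of the *margin* of the ML estimate, a measure of how hard the estimate is to manipulate. We also prove a finite-time guarantee that needs no connectivity assumption, and we show that the choice axiom can be replaced by log-concavity of the noise.

We fix notation below and review earlier work in Section 2. Section 3 states the results, Section 4 evaluates them on explicit datasets, and Section 5 concludes. Complete proofs are in the supplementary material.

**Discrete choice model.** There are $n\ge2$ items and $d$ observations $(c_\ell,A_\ell)$, in which $c_\ell$ is chosen from $A_\ell$. Let $w_i$ be the number of wins of item $i$ and $\Delta$ the open probability simplex. Write $\pi(A)=\sum_{i\in A}\pi_i$ and $\theta_i=\log\pi_i$. The log-likelihood is

$$\log\mathcal L(\pi)=\sum_i w_i\log\pi_i-\sum_\ell\log\pi(A_\ell). \tag{2}$$

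The comparison graph has an edge $(j,c_\ell)$ for each $j\in A_\ell\setminus\{c_\ell\}$. If it is strongly connected, there is a unique ML estimate $\hat\pi\in\Delta$ [3]. A hat marks a quantity evaluated at $\hat\pi$.

**Markov chain theory.** Let $p_\ell$ be $\pi$ conditioned on $A_\ell$. Under (1), the distribution $\pi^t$ at time $t$ satisfies

$$\dot\pi=F(\pi),\qquad F(\pi)\doteq w-\sum_\ell p_\ell=\nabla_\theta\log\mathcal L. \tag{3}$$

The Fisher information and its quadratic form are

$$H(\pi)=\sum_\ell\big(\operatorname{diag}(p_\ell)-p_\ell p_\ell^\top\big),\qquad \mathcal E_\pi(f)=f^\top H(\pi)f=\sum_\ell\operatorname{Var}_{p_\ell}f. \tag{4}$$

The matrix $H(\pi)$ is a weighted graph Laplacian. We define the spectral gap $\gamma(\pi)$ as the minimum of $\mathcal E_\pi(f)/\operatorname{Var}_\pi f$ over nonconstant $f$. With $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$, put

$$\delta(t)=\sup_{\pi^0\in\Delta}\|\pi^t-\hat\pi\|_{\rm TV},\qquad t_{\rm mix}=\inf\{t:\delta(t)\le1/4\}.$$

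## 2 Related work

Rank Centrality [4] and accelerated spectral ranking [5] use chains with fixed rates, to which classical mixing theory [6] applies. For reversible chains with fixed rates, hitting times characterize the mixing time up to universal constants [7, 8]. These results do not cover the nonlinear equation (3). To our knowledge, [2, Theorem 1] remains the strongest convergence statement for that equation.

Rates are known for other methods of maximizing (2). Vojnovic et al. [9] bound the rate of the MM algorithm using algebraic connectivity and the range of the parameters. Qu et al. [10] identify MM with Sinkhorn's algorithm, and obtain a global linear bound and the sharp asymptotic rate. Han et al. [11] compute exact local rates for Zermelo-type iterations. In these works the global bounds are one-sided and the sharp rates are local. Our Theorem 2, which concerns the chain (3), is global and two-sided on each dataset. Karimi et al. [12] prove a $1/t$ bound in relative entropy for a different continuous-time dynamics, the Sinkhorn flow.

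The sensitivity of Bradley–Terry rankings to small changes in the data is studied in [13, 14]. The margin is a quantity of this kind. Effective resistances appear in statistical error bounds in [15].

Several of our tools are classical. The inequality behind Theorem 1 is an instance of the regularizing effect of homogeneity, due to Aronson, Bénilan and Crandall [16, 17]. We also use the penalization argument of Ekeland [18], the order argument of Crandall and Tartar [19], and the eigenvector truncation from the proof of Cheeger's inequality [6]. The main new step is Lemma 1, which bounds the spectral gap at every approximate solution of the likelihood equations.

## 3 Convergence rates

We first describe the state of the chain at a finite time, and then use this description to find the mixing time.

### 3.1 The current distribution as an ML estimate

The coordinates of $F$ sum to zero. Define the *residual*

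$$\rho(\pi)\doteq\tfrac12\|F(\pi)\|_1=\max_{U}\sum_{i\in U}F_i(\pi).$$

Every $\pi\in\Delta$ maximizes (2) once $w$ is replaced by the fractional win counts $w-F(\pi)$. Thus $\rho(\pi)$ is the number of wins that must be transferred between items to make $\pi$ an ML estimate.

**Theorem 1.** *For any data and any $\pi^0\in\Delta$, the solution of (3) stays in $\Delta$ for all time, and $\rho(\pi^t)$ is nonincreasing. For every $t>0$, the vector $\nu^t=\pi^t-tF(\pi^t)$ is a probability distribution. Consequently,*

$$\rho(\pi^t)\le 1/t, \tag{5}$$

*and $\pi^t$ is the unique maximizer over $\Delta$ of*

$$\log\mathcal L(\pi)+\frac1t\sum_i\nu_i^t\log\pi_i. \tag{6}$$

*Proof (sketch).* The Jacobian of $F$ generates a linear Markov evolution. Both $F(\pi^t)$ and $\nu^t$ follow this evolution, and $\nu^0=\pi^0$. See Section A. ∎

The extra term in (6) is one choice from the full set of items, with weight $1/t$ and with its winner distributed as $\nu^t$. The constant $1$ in (5) is optimal, as Section 4 shows.

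### 3.2 Mixing time

From here through Section 3.4, the comparison graph is strongly connected. Define the *margin*

$$b\doteq\inf\big\{\rho(\pi):\pi\in\Delta,\ \|\pi-\hat\pi\|_{\rm TV}\ge1/3\big\}. \tag{7}$$

This is the number of wins, possibly fractional, that must be transferred to move the ML estimate by $1/3$. It is positive by Proposition 1 below. Our main result is the following.

**Theorem 2.** *On every strongly connected dataset,*

$$\delta(t)\ge\tfrac13-bt\quad(t\ge0),\qquad\qquad \delta(t)\le\tfrac12e^{1-bt/60}\quad(t\ge60/b). \tag{8}$$

*In particular,*

$$\frac1{12\,b}\le t_{\rm mix}\le\frac{102}{b}.$$

The upper bound in (8) depends on the following inequality.

**Lemma 1.** *For every $\pi\in\Delta$, we have $\gamma(\pi)\ge(b-\rho(\pi))/28$.*

*Proof of Lemma 1 and Theorem 2 (sketch).* An eigenvector with a small eigenvalue yields a distant distribution with nearly the same residual, which proves the lemma. By (5), the gap along the trajectory is then at least of order $b$ after a time of order $1/b$. Theorem 1 also bounds the $\chi^2$ divergence of $\hat\pi$ from $\pi^t$ by $1$ at that time, and the gap makes it decay exponentially. For the lower bound, the chain never moves faster than its initial residual. See Section B. ∎

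### 3.3 Entrywise accuracy

Total variation says little about weak items, so we also bound relative errors. Let

$$R_{ij}=(e_i-e_j)^\top\hat H^{+}(e_i-e_j),\qquad R=\max_{i,j}R_{ij},$$

where $+$ denotes the pseudoinverse. The number $R_{ij}$ is an effective resistance. It is also the usual plug-in variance of $\hat\theta_i-\hat\theta_j$.

**Theorem 3.** *For every $\pi^0\in\Delta$ and all $i,j$,*

$$\big|(\theta_i^t-\theta_j^t)-(\hat\theta_i-\hat\theta_j)\big|\le\frac{R_{ij}}{t-R}\qquad(t>R), \tag{9}$$

$$\big|\pi_i^t/\hat\pi_i-1\big|\le\tfrac12e^{-\hat\gamma(t-5R)}\qquad(t\ge3R). \tag{10}$$

*On every dataset, some trajectory has error at least a positive constant times $e^{-\hat\gamma t}$, so the exponent is optimal.*

*Proof (sketch).* The ratio $\pi^t/\hat\pi$ solves a heat equation with time-dependent conductances. Combine electrical estimates with (5). See Section C. ∎

For example, if $R\le1$, then at time $2$ the error in every score difference is at most the square of its standard error. Resistance also gives computable bounds on the margin.

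**Proposition 1.** *Let $\hat p_{\min}$ be the minimum of $\hat p_{\ell,i}$ over all $\ell$ and $i\in A_\ell$, and let $\hat\pi_{\min}=\min_i\hat\pi_i$. Then*

$$\frac1{3R}\le b\le\frac{4\log(5/\hat\pi_{\min})}{\hat p_{\min}R}.$$

When the set sizes and the ratios $\hat\pi_i/\hat\pi_j$ are bounded, $t_{\rm mix}$ therefore lies between constant multiples of $R/\log n$ and $R$.

### 3.4 Discrete time

The proof in [2] works with a uniformized chain. Let $q_i(\pi)=\sum_{\ell:\,i\in A_\ell}1/\pi(A_\ell)$, and consider

$$\pi^{(k+1)}=\pi^{(k)}+\epsilon_kF(\pi^{(k)}),\qquad 0<\epsilon_k<\frac1{\max_iq_i(\pi^{(k)})},\qquad t_k=\sum_{j<k}\epsilon_j. \tag{11}$$

**Proposition 2.** *For any steps as in (11), Theorem 1 and the upper bound in (8) hold for the iterates, with $t=t_k$. For each $b'>b$, there is a starting point such that $\|\pi^{(k)}-\hat\pi\|_{\rm TV}\ge1/3-b't_k$ for all $k$ and all such steps.*

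The proof is in Section D. It also shows that, from any given start, a small enough constant step satisfies (11) forever.

### 3.5 Applicability to other models

Section 3.5 of [2] regards the choice axiom as essential and excludes Thurstone's model. With suitable rates, the convergence theorem covers that model too.

Give item $i$ the utility $\theta_i+\xi_i$. The $\xi_i$ are independent, with a positive, log-concave, $C^2$ density $\psi$ whose first two derivatives are integrable. Gaussian noise gives Thurstone's model and Gumbel noise gives Luce's.

An observed choice or ranking is a set $E_\ell$ of pairs $(j,i)$, each stating that $i$ has higher utility than $j$. These pairs form a star for a choice and a path for a ranking. The observation has probability $G_\ell\big((\theta_i-\theta_j)_{(j,i)\in E_\ell}\big)$, where $G_\ell$ is the joint distribution function of the differences $\xi_j-\xi_i$. We let the chain jump from $j$ to $i$ at rate

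$$\lambda_{ji}(\pi)=\frac1{\pi_j}\sum_{\ell:\,(j,i)\in E_\ell}\partial_{(j,i)}\log G_\ell, \tag{12}$$

evaluated at $\theta=\log\pi$. For choices with Gumbel noise, this is (1).

**Theorem 4.** *Suppose that the graph on the items with edges $\bigcup_\ell E_\ell$ is strongly connected. Then the invariant distributions in $\Delta$ of the chain (12) are exactly the ML estimates, and the chain converges to one from every $\pi^0\in\Delta$. All conclusions of Theorem 1 hold, with $F=\nabla_\theta\log\mathcal L$.*

*Proof (sketch).* Concavity of the log-likelihood is known [20]. Total positivity shows that its negative Hessian is also a Laplacian, which is the property that Theorem 1 uses. See Section E. ∎

## 4 Evaluation on explicit datasets

The first two examples show that neither $1/\hat\gamma$ nor $R$ could replace $1/b$ in Theorem 2.

**Round robin.** Let every item beat every other item once. Then $\hat\pi$ is uniform, $\hat\gamma=n^2/2$ and $R=4/n$, so $b\ge n/12$. The distribution with mass $9/10$ on one item and equal mass elsewhere shows that $b\le n-1$. Hence $t_{\rm mix}=\Theta(1/n)$, which exceeds $1/\hat\gamma$ by a factor of order $n$.

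**Two items.** Let $w=(d-1,1)$. Then $F(\pi)=d(\hat\pi-\pi)$, so $b=d/3$ and $\delta(t)=(1-1/d)e^{-dt}$. However, $R=d/(d-1)>1$. This example also shows that the exponent in (8) is optimal up to a constant.

**Two ladders.** Take items $x_0,\dots,x_k$ and $y_0,\dots,y_k$. In each ladder, item $i+1$ beats item $i$ twice and loses to it once. In addition, $x_k$ beats $y_0$ and $y_k$ beats $x_0$. By symmetry, $\hat\pi$ gives each ladder mass $1/2$.

Strengths proportional to $5\cdot2^i$ for $x_i$ and $2^i$ for $y_i$ give the first ladder mass $5/6$. Only the two cross comparisons contribute to their residual, so $b\le6\cdot2^{-k}$. Thus $t_{\rm mix}\ge2^k/72$ with only $6k+2$ comparisons, although the residual is at most $1/t$ throughout.

**Sharpness of (5).** Let item 2 beat item 1 once, and let item 3 beat item 2 exactly $N$ times. Start at $(1-2/N,1/N,1/N)$. Since $\dot\pi_2\le1-N\pi_2$ and $\dot\pi_1\ge-1$, we have $\pi_2^t\le1/N$ and $\pi_1^t\ge1-2/N-t$. For fixed $t<1$, the lower bound $\rho(\pi^t)\ge\pi_1^t/(\pi_1^t+\pi_2^t)$ tends to $1$ as $N\to\infty$. So $t\rho(\pi^t)$ can be arbitrarily close to $1$.

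## 5 Conclusion

The chain of Maystre and Grossglauser mixes quickly exactly when the ML estimate is hard to move by reassigning wins. This equivalence holds with universal constants, in continuous and discrete time. Our bounds are measured on the chain's own clock. They are not iteration bounds for the I-LSR algorithm of [2], which computes a full stationary distribution between updates of the rates. Whether Theorem 2 extends to the models of Section 3.5 remains open.

---

# Supplementary Material

Products, ratios and inequalities between vectors are coordinatewise. We write $\operatorname{osc}z=\max_iz_i-\min_iz_i$. The function $F$ is defined on all positive vectors and is invariant under rescaling.

## A Proof of Theorem 1

*Existence.* The field $F$ is smooth and bounded, and its coordinates sum to zero. Suppose that the maximal solution in $\Delta$ ends at a finite time $T$. Then $\pi^t$ has a limit at $T$, and the set $Z$ of coordinates tending to zero is nonempty and proper. We have

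$$\frac{d}{dt}\pi^t(Z)=\sum_\ell\left(\mathbf 1\{c_\ell\in Z\}-\frac{\pi^t(Z\cap A_\ell)}{\pi^t(A_\ell)}\right).$$

Terms with $A_\ell\subseteq Z$ vanish. In the other terms, the denominator is bounded away from zero on $[0,T)$. The derivative is therefore at least $-C\pi^t(Z)$ for some $C$. This gives $\pi^t(Z)\ge e^{-Ct}\pi^0(Z)$, a contradiction.

*The identity.* The Jacobian of $F$ is $J(\pi)=-H(\pi)\operatorname{diag}(\pi)^{-1}$. Since $H$ is a Laplacian, $J$ has nonnegative off-diagonal entries and zero column sums, and $J(\pi)\pi=0$. Fix a trajectory. The linear equation

$$\dot x=J(\pi^t)\,x \tag{S1}$$

is the forward equation of an ordinary time-inhomogeneous Markov chain. It preserves probability vectors and does not increase the $\ell_1$ norm.

By the chain rule, $v^t=F(\pi^t)$ solves (S1), so $\rho(\pi^t)$ is nonincreasing. Moreover,

$$\dot\nu^t=v^t-v^t-tJv^t=J(\pi^t-tv^t)=J\nu^t.$$

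As $\nu^0=\pi^0$, each $\nu^t$ is a probability vector. In particular,

$$F(\pi^t)\le\pi^t/t, \tag{S2}$$

and summing over any set of items gives (5).

As a function of unnormalized scores, (6) is $\log\mathcal L+t^{-1}\big(\sum_i\nu_i^t\theta_i-\log\sum_ie^{\theta_i}\big)$. This is strictly concave modulo additive constants. Its gradient at $\pi\in\Delta$ is $F(\pi)+(\nu^t-\pi)/t$, which vanishes at $\pi^t$. ∎

## B Proofs of Lemma 1 and Theorem 2

We begin with a form of Ekeland's principle. Fix $\pi\in\Delta$. For $z\in\mathbf R^n$, let $\pi_z\in\Delta$ be proportional to $\pi e^z$, and define

$$B(z)=\sum_\ell\big(\log\mathbf E_{p_\ell}e^z-\mathbf E_{p_\ell}z\big),$$

where $p_\ell$ is computed from $\pi$.

**Lemma 2.** *For every $y\in\mathbf R^n$ and $a>0$, there is $z$ with $\operatorname{osc}(z-y)\le a$ and $\rho(\pi_z)\le\rho(\pi)+B(y)/a$.*

*Proof.* The function $B$ is nonnegative by Jensen's inequality and invariant under adding constants. Its gradient is $F(\pi)-F(\pi_z)$. If $B(y)=0$, this gradient vanishes at $y$, and $z=y$ works.

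Otherwise, let $\eta=B(y)/a$ and let $z$ minimize $B(z)+\eta\operatorname{osc}(z-y)$. A minimizer exists because this function is coercive modulo constants. Comparison with its value at $y$ gives $\operatorname{osc}(z-y)\le a$.

Replacing $z$ by $z+h\mathbf 1_U$, with $h>0$, raises the penalty by at most $\eta h$. Letting $h\downarrow0$ gives $\sum_{i\in U}\partial_iB(z)\ge-\eta$. Hence $\sum_{i\in U}F_i(\pi_z)\le\rho(\pi)+\eta$ for every $U$. ∎

*Proof of Lemma 1.* Write $\gamma=\gamma(\pi)$. Choose $f\ne0$ with $H(\pi)f=\gamma\operatorname{diag}(\pi)f$ and $\mathbf E_\pi f=0$. The sets $\{f>0\}$ and $\{f<0\}$ are nonempty and disjoint. After changing sign if needed, $S=\{f>0\}$ satisfies $\hat\pi(S)\le1/2$.

Scale $f$ so that $g=\max(f,0)$ has $\mathbf E_\pi g^2=1$. Since $(g_i-g_j)^2\le(g_i-g_j)(f_i-f_j)$,

$$\mathcal E_\pi(g)\le g^\top H(\pi)f=\gamma.$$

Put $u=\sqrt{1+14g^2}$ and $y=2\log u$. Then $u\ge1$ and $|u_i-u_j|\le\sqrt{14}\,|g_i-g_j|$. For any distribution $p$,

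$$\log\mathbf E_pu^2-2\mathbf E_p\log u=\log\Big(1+\frac{\operatorname{Var}_pu}{(\mathbf E_pu)^2}\Big)+2\big(\log\mathbf E_pu-\mathbf E_p\log u\big)\le2\operatorname{Var}_pu.$$

The last step uses $\mathbf E_pu\ge1$ and $(\log)''\ge-1$ on $[1,\infty)$. Summing over observations gives $B(y)\le2\mathcal E_\pi(u)\le28\gamma$.

Apply Lemma 2 with $a=1$. The resulting $z$ satisfies $\rho(\pi_z)\le\rho(\pi)+28\gamma$ and

$$\frac{\pi_z(S)}{\pi_z(S^c)}\ge\frac1e\cdot\frac{\pi(S)+14}{\pi(S^c)}\ge\frac{14}e>5.$$

Thus $\pi_z(S)-\hat\pi(S)\ge5/6-1/2=1/3$. By (7), $b\le\rho(\pi)+28\gamma$. ∎

*Proof of Theorem 2.* For the lower bound, take any $\pi^0$ with $\|\pi^0-\hat\pi\|_{\rm TV}\ge1/3$. The speed of the chain in total variation is $\rho(\pi^t)\le\rho(\pi^0)$. Hence $\delta(t)\ge1/3-t\rho(\pi^0)$. Now let $\rho(\pi^0)$ approach $b$.

For the upper bound, let $s=\hat\pi/\pi$ and

$$\chi(\pi)=\operatorname{Var}_\pi s=\sum_i\hat\pi_i^2/\pi_i-1,\qquad D(\pi)=\sum_iF_i(\pi)s_i^2.$$

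Cauchy–Schwarz gives $\|\pi-\hat\pi\|_{\rm TV}\le\frac12\sqrt\chi$, and along (3) we have $\dot\chi=-D$.

Let $\bar s_\ell=\mathbf E_{p_\ell}s$, so that $\hat p_\ell=p_\ell s/\bar s_\ell$. Since $F(\hat\pi)=0$, we have $F(\pi)=\sum_\ell(\hat p_\ell-p_\ell)$. Therefore

$$D=\sum_\ell\frac{\mathbf E_{p_\ell}[(s-\bar s_\ell)s^2]}{\bar s_\ell}=\sum_\ell\frac{\mathbf E_{p_\ell}[(s-\bar s_\ell)^2(s+\bar s_\ell)]}{\bar s_\ell}\ge\mathcal E_\pi(s)\ge\gamma(\pi)\chi. \tag{S3}$$

On the other hand, (S2) gives $D(\pi^t)\le(1+\chi(\pi^t))/t$.

Suppose that $t\ge57/b$. Lemma 1 and (5) give $\gamma(\pi^t)\ge(b-b/57)/28=2b/57$, so $t\gamma(\pi^t)\ge2$. The two bounds on $D$ then yield $2\chi\le1+\chi$. We have shown that

$$\chi(\pi^t)\le1\quad\text{and}\quad\gamma(\pi^t)\ge2b/57\qquad\text{for all }t\ge57/b. \tag{S4}$$

By (S3), $\dot\chi\le-(2b/57)\chi$ from that time on. In particular, $\chi(\pi^t)\le e^{2-bt/30}$ for $t\ge60/b$, which proves (8). The bounds on $t_{\rm mix}$ follow from $1/3-1/4=1/12$ and $60(1+\log2)<102$. ∎

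## C Proofs of Theorem 3 and Proposition 1

We use three standard facts about the Laplacian $L$ of a connected weighted graph and its resistances $R_{ij}(L)$.

1. The potential $\phi=L^+(e_i-e_j)$ is largest at $i$ and smallest at $j$, and $\phi_i-\phi_j=\phi^\top L\phi=R_{ij}(L)$.
2. Every $f$ satisfies $(f_i-f_j)^2\le R_{ij}(L)\,f^\top Lf$.
3. If $L\succeq cL'$ for another such Laplacian $L'$ and $c>0$, then $R_{ij}(L)\le R_{ij}(L')/c$.

Let $r=\pi/\hat\pi$. Denote its minimum and maximum by $m$ and $M$, so that $m\le1\le M$. With $\bar r_\ell=\mathbf E_{\hat p_\ell}r$, we have $p_\ell=\hat p_\ell r/\bar r_\ell$. Hence

$$F(\pi)=-Lr,\qquad L=\sum_\ell\frac{\operatorname{diag}(\hat p_\ell)-\hat p_\ell\hat p_\ell^\top}{\bar r_\ell}\succeq\frac{\hat H}M. \tag{S5}$$

Taking $\phi=L^+(e_i-e_j)$ gives

$$|r_i-r_j|=|\phi^\top F(\pi)|\le\rho(\pi)\operatorname{osc}\phi\le MR_{ij}\,\rho(\pi),\qquad\text{so}\qquad m\ge M(1-R\rho(\pi)). \tag{S6}$$

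*Proof of Theorem 3.* Since $|\log r_i-\log r_j|\le|r_i-r_j|/m$, inequality (9) follows from (S6) and (5).

Let $\omega=M-m$ and $V=\operatorname{Var}_{\hat\pi}r$, so that $V\le\omega^2/4$. By (S5), $\dot r=-\operatorname{diag}(\hat\pi)^{-1}Lr$. The maximum principle shows that $\omega$ is nonincreasing. Also,

$$\dot V=-2r^\top Lr\le-2\mathcal E_{\hat\pi}(r)/M. \tag{S7}$$

Suppose that $\omega(t_0)\le1$, and let $t\ge t_0$. Then $M\le1+\omega\le2$, so fact 2 gives $\dot V\le-\omega^2/R$. Integrating over $[t,t+R]$, we obtain

$$\omega(t+R)^2\le V(t)\le\omega(t)^2/4. \tag{S8}$$

Thus $\omega$ halves in every interval of length $R$, and $\int_{t_0}^\infty\omega\le2R$. Since $1/M\ge1-\omega$, (S7) also gives $\dot V\le-2\hat\gamma(1-\omega)V$. Hence

$$V(t)\le V(t_0)\,e^{-2\hat\gamma(t-t_0-2R)}. \tag{S9}$$

At $t_0=2R$, (S6) and (5) give $m\ge M/2$. So $\omega(t_0)\le m\le1$ and $V(t_0)\le1/4$. For $t\ge3R$, (S8) gives $|r_i-1|\le\omega(t)\le\sqrt{V(t-R)}$, and (S9) proves (10).

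For optimality, choose $f$ with $\hat Hf=\hat\gamma\operatorname{diag}(\hat\pi)f$, $\mathbf E_{\hat\pi}f=0$ and $\mathbf E_{\hat\pi}f^2=1$. Start at $\hat\pi(1+hf)$ with $h>0$ small. Then (S9) applies with $t_0=0$ and gives $V(t)=O(h^2e^{-2\hat\gamma t})$, with constants depending only on the data.

Let $\alpha(t)=f^\top(\pi^t-\hat\pi)$. Taylor expansion gives $F(\pi)=-\hat Hr+O(V)$, so $\dot\alpha=-\hat\gamma\alpha+O(V)$. Therefore $e^{\hat\gamma t}\alpha(t)=h+O(h^2)$ uniformly in $t$. For small $h$, this is at least $h/2$. ∎

*Proof of Proposition 1.* By (S6), $\|\pi-\hat\pi\|_{\rm TV}\le1-m\le1-m/M\le R\rho(\pi)$. Hence $b\ge1/(3R)$.

For the upper bound, take $i,j$ with $R_{ij}=R$. Rescale and shift their potential in $\hat H$ so that $0=\phi_j\le\phi\le\phi_i=1$. Then $\mathcal E_{\hat\pi}(\phi)=1/R$. After exchanging $i$ and $j$ if needed, $S=\{\phi>1/2\}$ has $\hat\pi(S)\le1/2$.

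Apply Lemma 2 at $\hat\pi$, with $a=\log(5/\hat\pi_{\min})$ and $y=4a\phi$. Let $o_\ell$ be the oscillation of $y$ on $A_\ell$. Hoeffding's lemma bounds the $\ell$-th term of $B(y)$ by $o_\ell^2/8$, while $\operatorname{Var}_{\hat p_\ell}y\ge\hat p_{\min}o_\ell^2/2$. Thus

$$B(y)\le\frac{\mathcal E_{\hat\pi}(y)}{4\hat p_{\min}}=\frac{4a^2}{\hat p_{\min}R}.$$

The resulting $z$ has $\hat\pi_z(S)/\hat\pi_z(S^c)\ge e^{-a}\hat\pi_ie^{4a}/e^{2a}\ge5$. So $\hat\pi_z$ is at distance at least $1/3$ from $\hat\pi$, and $b\le\rho(\hat\pi_z)\le B(y)/a$. ∎

## D Proof of Proposition 2

Consider one step $\pi'=\pi+\epsilon F(\pi)$ taken at time $t$, and write $q=q(\pi)$. Since $F_i(\pi)=w_i-\pi_iq_i$, we have $\pi_i'=(1-\epsilon q_i)\pi_i+\epsilon w_i>0$.

*The identity.* We prove $tF(\pi)\le\pi$ by induction. It is trivial at $t=0$. If it holds at $t>0$, then $\pi'\le(1+\epsilon/t)\pi$, and so $(t+\epsilon)q(\pi')\ge tq$. The latter inequality also holds at $t=0$. Consequently,

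$$\pi_i'-(t+\epsilon)F_i(\pi')\ge(1+tq_i)\pi_i'-(t+\epsilon)w_i=(1-\epsilon q_i)\big(\pi_i-tF_i(\pi)\big)\ge0.$$

This gives (S2), and (5) and (6) follow as in Section A.

*Monotonicity of the residual.* Let $T(x)=x+\epsilon F(x)$ and $y=\max(\pi,\pi')$. For $0<x\le y$,

$$F_i(x)-F_i(y)=y_iq_i(y)-x_iq_i(x)\le(y_i-x_i)q_i(y)\le(y_i-x_i)q_i.$$

Hence $T(x)\le T(y)$. It follows that

$$\epsilon F(\pi')=T(\pi')-T(\pi)\le T(y)-T(\pi).$$

The last vector is nonnegative, and its coordinates sum to $\sum_i(y_i-\pi_i)=\epsilon\rho(\pi)$. So $\rho(\pi')\le\rho(\pi)$, and the lower bound follows as in Section B.

*Decay.* In the notation of Sections B and C, $\bar r_\ell=1/\bar s_\ell$ and

$$r_i'=(1-\epsilon q_i)r_i+\sum_{\ell:\,i\in A_\ell}\frac{\epsilon}{\pi(A_\ell)}\,\bar r_\ell. \tag{S10}$$

This is a convex combination. Convexity of $x\mapsto1/x$ gives

$$s_i'\le s_i-\epsilon\sum_{\ell:\,i\in A_\ell}\frac{s_i-\bar s_\ell}{\pi(A_\ell)}.$$

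Multiplying by $\hat\pi_i=\pi_is_i$ and summing over $i$, we get

$$\chi(\pi')\le\chi(\pi)-\epsilon\,\mathcal E_\pi(s)\le e^{-\epsilon\gamma(\pi)}\chi(\pi).$$

The only property of the trajectory used to derive (S4) was (S2), so (S4) holds at the times $t_k$. Since $\sum_i\pi_iq_i=d$ and $b\le d$, each step is shorter than $1/b$. The first $t_k\ge57/b$ is therefore at most $58/b$. Hence $\chi(\pi^{(k)})\le e^{2-bt_k/30}$ whenever $t_k\ge60/b$, as required.

Finally, (S10) shows that $\min_ir_i$ never falls below its initial value $m_0$. Thus $q(\pi^{(k)})\le q(\hat\pi)/m_0$, and any constant step below $m_0/\max_iq_i(\hat\pi)$ satisfies (11). ∎

## E Proof of Theorem 4

The probability of observation $\ell$ is

$$P_\ell(\theta)=\int\prod_{(j,i)\in E_\ell}\mathbf 1\{u_i\ge u_j\}\prod_{i\in A_\ell}\psi(u_i-\theta_i)\,du.$$

It is positive and $C^2$ by the assumptions on $\psi$. As $E_\ell$ is a tree, the differences along its edges vary freely. So $G_\ell$ is also positive and $C^2$. It is nondecreasing in each argument, so the rates (12) are nonnegative. By the chain rule, the forward equation is

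$$\dot\pi_i=\sum_{j\ne i}(\pi_j\lambda_{ji}-\pi_i\lambda_{ij})=\frac{\partial\log\mathcal L}{\partial\theta_i}=F_i(\pi).$$

A nonnegative function $h$ is called MTP$_2$ if $h(x\vee y)h(x\wedge y)\ge h(x)h(y)$ for all $x,y$. Products of such functions are MTP$_2$, and integrating out some variables preserves the property [21]. Each indicator above is MTP$_2$, and so is $(u,\theta)\mapsto\psi(u-\theta)$, by log-concavity. Hence $P_\ell$ is MTP$_2$.

It follows that $H=-\nabla_\theta^2\log\mathcal L$ has nonpositive off-diagonal entries. Translation invariance gives $H\mathbf 1=0$, so $H$ is a Laplacian. In particular, $\log\mathcal L$ is concave in $\theta$, and the zeros of $F$ are exactly the ML estimates.

Next, suppose that $\operatorname{osc}\theta=K$. A directed path from an item of largest score to one of smallest score contains an edge $(j,i)$ with $\theta_j-\theta_i\ge K/(n-1)$. Therefore

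$$\mathcal L\le\mathbf P\big(\xi_1-\xi_2\ge K/(n-1)\big),$$

which tends to zero as $K\to\infty$. So the sets $\{\mathcal L\ge c\}$ with $c>0$ are compact in $\Delta$. Along the chain, $\frac d{dt}\log\mathcal L=\sum_iF_i^2/\pi_i\ge0$. The trajectory thus stays in a compact subset of $\Delta$ and exists for all time.

The second part of Section A uses only that $H$ is a Laplacian, so all conclusions of Theorem 1 follow. By (5), any limit point $\hat\pi$ of the trajectory is an ML estimate. Concavity gives

$$\frac d{dt}\sum_i\pi_i^t\log\frac{\pi_i^t}{\hat\pi_i}=F(\pi^t)^\top(\theta^t-\hat\theta)\le0.$$

This divergence is nonincreasing and tends to zero along a subsequence. Hence $\pi^t\to\hat\pi$. ∎
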